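\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide}

\newcommand{\est}{{\hfill $\star$}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calT}{\mathcal{T}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{One Short Proof for Sparse $\ell_1$ and $\ell_2$ Center Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse center classifier fits one center to each of two classes, and allows the two centers to differ in at most $k$ features. Calafiore and Fracastoro showed that ranking the features solves this nonconvex problem exactly, under both the $\ell_1$ and the $\ell_2$ criterion. In this paper, we replace their two derivations and their appendix on weighted medians by a single argument, made of one derivative and two inequalities. The argument also identifies all optimal solutions. For $n$ observations with $m$ features, training takes $O(mn)$ operations.
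\end{abstract}

\section{Introduction}
Nearest-center rules are attractive for large datasets, because training them requires only means or medians. When most features are uninformative, one would also like the rule to consult just a few of them. Calafiore and Fracastoro \cite{CF19} obtain this by bounding the number of coordinates in which the class centers differ. Their main result, Propositions~1 and~3 of \cite{CF19}, gives globally optimal centers for the $\ell_2$ and the $\ell_1$ criterion at a cost of $O(mn+m\log k)$ operations. A journal version is \cite{CF22}, and a multiclass development is \cite{BFC}. Our numbering and comparisons refer to \cite{CF19}.

The proof in \cite{CF19} takes one criterion at a time. It fixes the set of selected features, solves the restricted problem, computes its value, and then optimizes over the set. The $\ell_1$ case also rests on a probabilistic appendix about weighted medians. Askari, d'Aspremont and El Ghaoui \cite{AAG} had followed the same plan for sparse Bernoulli naive Bayes. The principle of ranking coordinates by their effect on a separable objective is older: Lu and Zhang \cite[Proposition~3.1]{LZ} prove a general form of it by an exchange argument. It has also been used for sparse clustering \cite{ZLX}.

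In this paper, we treat both criteria at once, and bound the objective directly at an arbitrary feasible pair of centers. Such a pair agrees in at least $m-k$ coordinates, and each agreement has a price that can be read from the slope of a scalar function. The training procedures are those of \cite{CF19}, and locating a mean or a median by the sign of a slope is classical, see \cite[Section~1.3]{Koenker} and \cite{Hanley}. Our contribution is only the shorter proof. Its optimality part uses no outside result, and the operation count uses linear-time selection \cite{BFPRT}, as does that of \cite{CF19}.

\section{Preliminaries on class centers}
This section contains only definitions. Let $z\in\R^q$ carry nonnegative weights $w_1,\ldots,w_q$ with sum $\bar W>0$, and put
\[
W(t)\doteq\sum_{j:\,z_j\le t}w_j,\qquad
\zeta\doteq\min\{t:\,W(t)\ge \bar W/2\}.
\]
As in \cite{CF19}, the \emph{weighted median} of $z$ is
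\begin{equation}\label{eq:median}
\med_w(z)\doteq
\begin{cases}
\zeta & \text{if } W(\zeta)>\bar W/2,\\
(\zeta+\zeta_+)/2 & \text{if } W(\zeta)=\bar W/2,
\end{cases}
\end{equation}
where $\zeta_+$ is the least entry of $z$ above $\zeta$. Equal weights give the ordinary median. We fix $p\in\{1,2\}$, and call the \emph{center} of $z$ its weighted median if $p=1$, and its weighted mean $\sum_j w_jz_j/\bar W$ if $p=2$.

The training data are vectors $x^{(1)},\ldots,x^{(n)}\in\R^m$, whose indices are split into two nonempty classes $\calJ^+,\calJ^-$ of sizes $n_+,n_-$. An observation in $\calJ^\pm$ has weight $1/n_\pm$. For each feature $i$, let $c_i^+$, $c_i^-$ and $c_i$ be the centers of the values $x_i^{(j)}$ over $\calJ^+$, over $\calJ^-$, and over all observations. Thus:
\begin{itemize}
\item for $p=2$, the vectors $c^\pm$ are the class centroids $\bar x^\pm$, and $c$ is their midpoint $\tilde x$;
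\item for $p=1$, the vectors $c^\pm$ are the class medians $\mu^\pm$, and $c$ is the pooled weighted median $\mu$.
\end{itemize}

\section{Sparse center classifiers}
The loss incurred by a class when coordinate $i$ of its center is placed at $t$ is
\[
f_i^\pm(t)\doteq\frac1{n_\pm}\sum_{j\in\calJ^\pm}|x_i^{(j)}-t|^p .
\]
Hence $\sum_i f_i^\pm(\theta_i)$ is the class average of $\|x^{(j)}-\theta\|_p^p$, and the two models of \cite{CF19} read as follows.

\begin{definition}[Sparse $\ell_p$-center classifier]
Given an integer $0\le k\le m$, choose $\theta^+,\theta^-\in\R^m$ that solve
\begin{equation}\label{eq:problem}
\min\; J(\theta^+,\theta^-)\doteq\sum_{i=1}^m\big(f_i^+(\theta_i^+)+f_i^-(\theta_i^-)\big)
\quad\text{subject to: } \|\theta^+-\theta^-\|_0\le k,
\end{equation}
where $\|\cdot\|_0$ counts nonzero entries. The label given to a vector $x$ is the sign of $\Delta_p(x)\doteq\|x-\theta^-\|_p^p-\|x-\theta^+\|_p^p$.
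\end{definition}

\section{Training the sparse center classifiers}
We first check that the center $\gamma$ of a weighted vector $z$ minimizes $h(t)\doteq\sum_j w_j|z_j-t|^p$. Away from the finitely many points $z_j$,
\begin{equation}\label{eq:slope}
h'(t)=
\begin{cases}
2\bar W\,(t-\gamma) & \text{if } p=2,\\
2W(t)-\bar W & \text{if } p=1.
\end{cases}
\end{equation}
In both cases $h'\le0$ to the left of $\gamma$ and $h'\ge0$ to the right. For $p=1$ this restates \eqref{eq:median}: the function $2W-\bar W$ is negative before $\zeta$, nonnegative from $\zeta$ on, and zero on $[\zeta,\zeta_+)$ when $\gamma\ne\zeta$. Since $h$ is continuous, $\gamma$ minimizes it. In particular, $c_i^+$, $c_i^-$ and $c_i$ minimize $f_i^+$, $f_i^-$ and $f_i^++f_i^-$, respectively.

Now define the excess loss of feature $i$, and its price of agreement, by
\begin{equation}\label{eq:price}
g_i(a,b)\doteq f_i^+(a)-f_i^+(c_i^+)+f_i^-(b)-f_i^-(c_i^-),\qquad r_i\doteq g_i(c_i,c_i).
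\end{equation}
By the previous paragraph, $g_i(a,b)\ge0$ and $g_i(a,a)\ge r_i$ for all $a,b$. Let $\calE$ index the $m-k$ smallest prices. Any feasible pair $\theta^+,\theta^-$ agrees on some set $\calT$ of $m-k$ coordinates, so
\begin{equation}\label{eq:bound}
J(\theta^+,\theta^-)-J(c^+,c^-)
=\sum_{i=1}^m g_i(\theta_i^+,\theta_i^-)
\;\ge\;\sum_{i\in\calT}r_i
\;\ge\;\sum_{i\in\calE}r_i .
\end{equation}
The pair with coordinates $(c_i,c_i)$ on $\calE$ and $(c_i^+,c_i^-)$ elsewhere is feasible and attains this bound. It is therefore optimal.

It remains to recognize the prices as the scores of \cite{CF19}. For $p=1$, the dispersions used there are $d_i^\pm\doteq f_i^\pm(\mu_i^\pm)$ and $d_i\doteq f_i^+(\mu_i)+f_i^-(\mu_i)$, so $r=d-d^+-d^-$ by definition. For $p=2$, each class has total weight one, and \eqref{eq:slope} gives $g_i(a,b)=(a-\bar x_i^+)^2+(b-\bar x_i^-)^2$. Hence $r_i=(\bar x_i^+-\bar x_i^-)^2/2$. This completes the proof of the following statement, which comprises Propositions~1 and~3 of \cite{CF19}.

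\begin{proposition}\label{prop:main}
For $p\in\{1,2\}$, the following steps produce a global minimizer of problem \eqref{eq:problem}.
\begin{enumerate}
\item Form the class centers $c^+,c^-$ and the pooled center $c$.
\item Let $\calD$ index the $k$ largest prices $r_i$, with ties broken arbitrarily. For $p=2$ these indices mark the $k$ largest entries of $|\bar x^+-\bar x^-|$. For $p=1$ they mark the $k$ smallest entries of $e\doteq d^++d^--d$.
\item Set $\theta_i^\pm=c_i^\pm$ for $i\in\calD$, and $\theta_i^+=\theta_i^-=c_i$ for $i\notin\calD$.
\end{enumerate}
\end{proposition}

\begin{remark}[Steps that are no longer needed]\rm
The bound \eqref{eq:bound} replaces both families of restricted problems in \cite{CF19}, together with the optimization over their index sets. Measuring the loss from its unconstrained minimum makes the $\ell_2$ price a sum of two equal squares, which removes an eight-line expansion of norms.

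The slope \eqref{eq:slope} replaces the appendix of \cite{CF19}, which compares absolute values in four cases and then checks, in two more, that \eqref{eq:median} is a median of a distribution. We never need the slope at a data point, so mass at the median and repeated values call for no separate treatment.

Finally, we count agreements rather than selected features, so the two sets compared in \eqref{eq:bound} have the same size. This avoids the four-way split of the coordinates in \cite{LZ}, and the passage from ``at most $k$'' to ``exactly $k$'' in the Boolean program of \cite{AAG}. \est
\end{remark}

\begin{remark}[Numerical complexity]\rm
We count arithmetic operations and comparisons. The selection theorem of \cite{BFPRT} states that the entry of any prescribed rank in a list of $q$ numbers can be found with $O(q)$ operations in the worst case. Each scalar center costs $O(n)$ operations: this is clear for means, and the standard reduction of weighted medians to selection is given in Section~\ref{app:median}. Each price costs another $O(n)$ operations. One selection and one scan then find $\calD$ in $O(m)$ operations. The total is $O(mn)$, which implies the bound $O(mn+m\log k)$ of \cite{CF19}.

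The prices do not depend on $k$, so sorting them once serves every sparsity level. Features outside $\calD$ cancel in $\Delta_p$, so labeling a new vector costs $O(k)$ operations. \est
\end{remark}

\begin{remark}[All optimal solutions]\rm
A feasible pair is optimal exactly when both inequalities in \eqref{eq:bound} are equalities. This means that $\calT$ indexes $m-k$ smallest prices, that the common coordinate minimizes $f_i^++f_i^-$ for $i\in\calT$, and that $\theta_i^\pm$ minimizes $f_i^\pm$ for $i\notin\calT$. For $p=2$ these minimizers are unique, so Proposition~\ref{prop:main} yields every optimal pair as the tie-breaking varies. For $p=1$, the only further freedom is to replace a midpoint in \eqref{eq:median} by any point of $[\zeta,\zeta_+]$. \est
\end{remark}

\begin{remark}[Other losses and more classes]\rm
The bound \eqref{eq:bound} uses only that the objective is a sum over features, and that the class losses and their sum attain their minima in each feature. It thus holds for any such losses. It also holds for any number of classes whose centers must all coincide outside $k$ features: one simply includes a term for each class in \eqref{eq:price}. \est
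\end{remark}

\section{Conclusion}
Exact training of both sparse center classifiers follows from two facts. Means and weighted medians lie where the slope of the loss changes sign, and a feasible pair of centers must pay for agreement in $m-k$ features. Paying the $m-k$ lowest prices gives the two procedures of Calafiore and Fracastoro, in time linear in the size of the data.

\section{Appendix}
\subsection{Weighted medians in linear time}\label{app:median}
The following halving procedure is standard, see \cite[Problem~10-2]{CLR}, and is needed only for the operation count. Given $q$ weighted numbers and a threshold $\tau>0$ not exceeding their total weight, we seek the least entry whose cumulative weight reaches $\tau$. Select the entry $v$ of rank $\lceil q/2\rceil$. Let $A$ be the weight of the entries below $v$, and $B$ the weight of those not above $v$.
\begin{itemize}
\item If $A<\tau\le B$, the answer is $v$.
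\item If $\tau\le A$, continue with the entries below $v$ and the threshold $\tau$.
\item If $\tau>B$, continue with the entries above $v$ and the threshold $\tau-B$.
\end{itemize}
Each continuation preserves the answer and the condition on the threshold, and keeps at most half of the entries. The total cost is therefore $O(q+q/2+\cdots)=O(q)$. Starting from $\tau=\bar W/2$ gives $\zeta$. One more scan gives $W(\zeta)$ and, when needed, $\zeta_+$, and hence the median \eqref{eq:median}. \hfill$\square$

\end{document}
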